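\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{restated}{Theorem 1}

\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\LD}{\mathrm{LD}}
\DeclareMathOperator*{\argmin}{argmin}

\title{What Scenario Decomposition Can Certify\\ in Bilevel Fuel Treatment Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scenario decomposition for a bilevel stochastic program supplies valid upper and lower bounds long before it converges. We ask how close these bounds can be guaranteed to be. For bilevel fuel treatment planning with $n$ areas, a bounded number of treatments and $S\ge2$ scenarios, we prove that the best ratio of upper to lower bound attainable with communication polynomial in $n$ is $n^{(S-1)/(2S-1)}$, up to logarithmic factors. We also determine the trade-off for larger amounts of communication. The impossibility result is unconditional and allows arbitrary multipliers, cuts, branching and consensus rules. The Lagrangian bound misses the optimal exponent: with two scenarios, its ratio remains $\Omega(n)$ after polynomially many no-good cuts. A capped subgradient algorithm with a new consensus rule attains $O(n^{1/3})$. Finally, when treatments have limited effect, we find the exact optimal ratio. One round attains it, and any constant improvement requires exponential communication.
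\end{abstract}

\section{Introduction}

In a bilevel stochastic program, a leader commits to a decision and a follower responds once the scenario is known. \citet{LM26} recently proposed solving such programs one scenario at a time, using Lagrange multipliers, stored follower responses, a consensus rule and no-good cuts. An attraction of their algorithm is that it can be interrupted and still report bounds. This is how it usually ends on their Bilevel Fuel Treatment Planning (BiFTP) instances, where 42 of 45 runs reach the time limit. It is therefore natural to ask what an interrupted run is guaranteed to certify, and whether another way of coordinating the scenarios would certify more. We answer both questions.

We use the BiFTP model of \citet{Lagos25} as stated by \citet{LM26}. Let $[k]=\{1,\dots,k\}$, and let $\log$ denote the binary logarithm. There is a set $V$ of $n\ge2$ areas, and area $i$ has a set $\mathcal R_i$ of treatments. Put
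\[
U=\{(i,r)\colon i\in V,\ r\in\mathcal R_i\},\qquad N=|U|,\qquad R=\max\{2,\max_i|\mathcal R_i|\}.
\]
A \emph{plan} is a subset of $U$ with exactly one element in each area. We identify sets with their incidence vectors. Given costs $c$ and a budget $E$, let $\X$ be the set of plans with $c^\top x\le E$.

The follower is nature. Given periods $\mathcal T$ and clusters $V_j\subseteq V$, an \emph{attack} in scenario $s\in[S]$ is a vector $v\in\{0,1\}^{V\times\mathcal T}$ such that
\[
\sum_{t\in\mathcal T}v_{it}\le1\quad\text{for all } i,\qquad
\sum_{i\in V_j}v_{it}\le b_j^{ts}\quad\text{for all } j,t.
\]
Its \emph{damage vector} $w\in\mathbb R^U$ has entries $w_{ir}=\sum_t a_{ir}^{ts}v_{it}$. Let $\W_s$ be the set of these vectors. With scenario probabilities $p_s$, the problem is
\begin{equation}\tag{\textbf{BiFTP}}
f^\star=\min_{x\in\X}f(x),\qquad f(x)=\sum_{s\in[S]}p_s\,g_s(x),\qquad g_s(x)=\max_{w\in\W_s}w^\top x .
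\end{equation}

\begin{assumption}
We have $S\ge2$ and $\X\ne\emptyset$, and all data are nonnegative and rational.
\end{assumption}

In particular, the costs are arbitrary, and different scenarios may rank the treatments differently.

\subsection{Literature Review}

\citet{CS99} developed dual decomposition for stochastic integer programs, and \citet{Ahmed13} combined scenario decomposition with no-good cuts. \citet{LM26} add the follower-response generation of \citet{LS17}. Nonlinear multipliers can remove the duality gap, at the price of a dual that may be exponentially large \citep{CDX24,ZJ26}.

The closest results on bound quality concern particular relaxations. For two-stage packing and covering programs, \citet{DMW18} show that scenario-specific cuts give bounds within factors $2-1/S$ and $S$, respectively. \citet{CDX24} give such bounds for a hierarchy of Lagrangian duals, and \citet{DMX26} analyze random packing instances. These results do not cover BiFTP. As we show, no guarantee depending on $S$ alone is possible here with polynomial communication.

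The best guarantee that we can extract from earlier work is $O(\sqrt N)$. Each $g_s$ is a maximum of nonnegative linear functions. Such a function has an ellipsoidal approximation within this factor \citep{GHIM09,BDF12}, and each scenario can transmit its own. We improve the exponent $1/2$ for every fixed $S$ and prove that the new exponent is optimal.

Our consensus rule and hard instances are related to the intersection covering problems of \citet{Cygan11}, in which $k$ elements must be covered in each of $h$ explicitly given set systems. They obtain an $\widetilde O(k^{1-1/h})$-approximation in a centralized model. Our impossibility proofs follow the scheme of \citet{Nisan02}, which combines a random set system with multiparty set disjointness; see also \citet{Rough16}. We are not aware of earlier communication bounds for BiFTP.

\subsection{Communication Complexity}

Computational hardness does not measure the cost of decomposition, because the single-scenario subproblems are already hard. We therefore treat all computation as free and count only the information that leaves the subproblems.

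A \emph{scenario decomposition method} is a deterministic protocol between a coordinator and $S$ workers. Everyone knows $\X$, the probabilities and the clusters. Only worker $s$ knows the coefficients $a_{ir}^{ts}$ and $b_j^{ts}$ of scenario $s$. In a \emph{round}, the coordinator sends each worker an arbitrary request and receives a reply. Only the bits of the replies are counted. As usual, replies are prefix-free, so a method using at most $B$ bits has at most $2^B$ transcripts.

At the end, the coordinator outputs $x\in\X$ and numbers satisfying
\[
LB\le f^\star\le f(x)\le UB.
\]
The \emph{ratio} of the method is the least $L$ such that $UB\le L\cdot LB$ on every instance. The model includes the algorithm of \citet{LM26}, progressive hedging, Benders-type methods, dual decomposition with linear or nonlinear multipliers, and branch-and-bound over $x$ built on any of these.

\subsection{Contributions and Outline}

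Define
\[
\beta=\beta(S)=\frac{S-1}{2S-1}.
\]
Thus $\beta(2)=1/3$, $\beta(3)=2/5$, and $\beta(S)$ increases to $1/2$. Our main result is the following.

\begin{theorem}\label{thm:main}
\emph{(a)} For every $m\in[n]$, there is a scenario decomposition method with ratio at most $36R\,(N/m)^{\beta}$ that uses at most $(\eu N/m)^m+O(N^4)$ rounds. Each reply is one plan, one damage vector, or a report of infeasibility.

\emph{(b)} Let $n\le B\le2^n$, $u=n/\log B$ and $\sigma=\min\{S,\,2+\lfloor\log u\rfloor\}$. Every method that uses at most $B$ bits has ratio
\[
\Omega\big(u^{\beta}/\sqrt{\sigma\ln\sigma}\big).
\]
This holds for instances with two treatments, one period, costs and damages in $\{0,1\}$, equiprobable scenarios, and fewer than $2\sigma B$ clusters.

The implied constants are absolute.
\end{theorem}

To compare the two parts, suppose that $R$ is bounded and that $S$ and the encoding length of each damage coefficient are polynomial in $n$. Take $m=\lfloor\log B/(C'\log 2u)\rfloor$ for a large constant $C'$, and let $B\ge n^C$ for a sufficiently large constant $C$. Then $m\ge1$ and $(\eu N/m)^m\le\sqrt B$, so the method in (a) uses at most $B$ bits. The optimal ratio therefore lies between
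\[
\Omega\big(u^\beta/\log 2u\big)\quad\text{and}\quad O\big((u\log 2u)^\beta\big),\qquad u=n/\log B.
\]
For fixed $S$ and polynomial $B\ge n^C$, it lies between $\Omega((n/\log n)^\beta)$ and $O(n^\beta)$. In contrast, the Lagrangian bound has ratio $\Omega(n)$ for $S=2$, even with optimal multipliers and polynomially many no-good cuts (Proposition~\ref{prop:lagrange}).

The hard instances for Theorem~\ref{thm:main} have a treatment that eliminates damage. In the experiments of \citet{LM26}, at least a tenth of the damage always remains. For $\rho\in(0,1)$ rational, call an instance \emph{$\rho$-limited} if $a_{ir}^{ts}\ge\rho\,a_{ir'}^{ts}$ for all $i,r,r',t,s$. In this regime we obtain an exact threshold.

\begin{theorem}\label{thm:limited}
Let $\gamma=(S-1+\rho)/(S\rho)$. On $\rho$-limited instances, ratio $\gamma$ is attained in one round, in which each worker solves its own scenario with zero multipliers. For every $\epsilon>0$, there are $\delta>0$ and $n_0$, depending only on $\rho$ and $\epsilon$, such that for $n\ge n_0$ every method with ratio at most $\gamma-\epsilon$ on these instances uses more than $2^{\delta n}/S$ bits.
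\end{theorem}

Section~\ref{sec:prelim} analyzes the Lagrangian bound and states our algorithm. Section~\ref{sec:main} proves Theorem~\ref{thm:main}, and Section~\ref{sec:limited} proves Theorem~\ref{thm:limited}. Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Preliminaries}\label{sec:prelim}

The formula for $g_s$ makes sense on all of $\mathbb R_+^U$, where it defines a monotone, convex and positively homogeneous function. In particular, $g_s(P\cup P')\le g_s(P)+g_s(P')$ for all $P,P'\subseteq U$. We write $h_s=p_sg_s$.

\subsection{Relaxation}

Suppose that no-good cuts have reduced $\X$ to $\X'$. The Lagrangian bound is
\[
\LD(\X')=\sup\Big\{\sum_s p_s\min_{x\in\X'}\big(g_s(x)+\lambda_s^\top x\big)\colon \sum_sp_s\lambda_s=0\Big\}.
\]
By linear programming duality, this is the minimum of $\sum_sp_s\mathbb E_{\mu_s}[g_s]$ over distributions $\mu_1,\dots,\mu_S$ on $\X'$ with a common mean. The algorithm of \citet{LM26} adds at most one no-good cut per iteration and uses only some of the attacks. Its lower bound is thus at most $\LD(\X')$, however the multipliers are chosen.

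\begin{proposition}\label{prop:lagrange}
Every instance satisfies $f^\star\le N\cdot\LD(\X)$. Conversely, for $n=2k$ there is an instance with two scenarios, two treatments and one cluster such that $f^\star=1/2$ and, for every integer $1\le j<k/2$,
\[
\LD(\X')\le\frac{j}{k-j}\qquad\text{whenever}\qquad|\X\setminus\X'|<\frac1k\binom kj .
\]
\end{proposition}

\begin{proof}
Let $y$ be the common mean of optimal distributions. The coordinates with $y_e<1/N$ sum to less than one, so some plan $x$ in the support of $\mu_1$ avoids all of them. Then $x\le Ny$, and $g_s(x)\le Ng_s(y)\le N\mathbb E_{\mu_s}[g_s]$ for every $s$.

For the converse, let $V$ consist of two copies $A_1,A_2$ of $\mathbb Z_k$. Treating an area costs one and eliminates its damage, and $E=n-1$. There is one period, and nature may attack one area. In scenario $s$, which has probability $1/2$, an untreated area of $A_s$ has damage one and every other area has damage zero. Describe a plan by its untreated sets $(Y_1,Y_2)\ne(\emptyset,\emptyset)$. Then $g_s$ is the indicator of $Y_s\ne\emptyset$, so $f^\star=1/2$.

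Let $P$ be uniform on one rotation orbit of $j$-subsets of $\mathbb Z_k$. Let $\mu_1$ choose $(\mathbb Z_k\setminus P,P)$ with probability $j/(k-j)$ and $(\emptyset,P)$ otherwise. Define $\mu_2$ symmetrically. Under both distributions, each area is untreated with probability $j/k$, and $\mathbb E_{\mu_s}[g_s]=j/(k-j)$. Each plan used has exactly one side of size $j$, so different orbits use disjoint sets of plans. There are at least $\binom kj/k$ orbits, and hence all plans of some orbit remain in $\X'$.
\end{proof}

\subsection{Capped Subgradient Algorithm}

In this example, the scenarios agree on average because each occasionally uses a plan that is very bad for it. We forbid such plans by guessing a cap on the damage in each scenario, in the spirit of the pruning of \citet{LST90}. Fix $m\in[n]$. For caps $\tau=(\tau_1,\dots,\tau_S)$, define
\[
\X_s(\tau)=\left\{x\in\X\colon\ \begin{aligned}&h_s(x)\le\tau_s,\\ &h_{s'}(P)\le\tau_{s'}\ \text{ for all } s'\in[S] \text{ and } P\subseteq x \text{ with } |P|\le m\end{aligned}\right\}.
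\]
The second line is a list of no-good cuts of length at most $m$, which the coordinator can distribute. A feasible plan that respects all the caps belongs to every $\X_s(\tau)$. Set
\[
\Gamma=(N/m)^\beta,\qquad\theta=(m/N)^{1-\beta},\qquad Q=\lceil16Sn/\theta^2\rceil .
\]
We use Algorithm~\ref{alg:cap} when
\begin{equation}\label{eq:few}
N/m\ge4^SR^4 .
\end{equation}
The opposite case is handled by Lemma~\ref{lem:pool}. Since $1-\beta=S/(2S-1)>1/2$, under \eqref{eq:few} we have
\begin{equation}\label{eq:theta}
\theta N=m\Gamma,\qquad\Gamma\theta=\theta^{1/S},\qquad R^2\theta\le2^{-S}.
\end{equation}

\begin{algorithm}[ht]\small
\caption{Capped Subgradient Algorithm}\label{alg:cap}
For each nonempty $P\subseteq U$ with $|P|\le m$, each worker $s$ sends a vector attaining $g_s(P)$\;
Set $\omega\gets\min_{x\in\X}\max_{s\in[S],\,e\in x}h_s(\{e\})$\;
\lIf{$\omega=0$}{\Return a minimizer, with $LB=UB=0$}
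\While{true}{
  \ForEach{$\tau$ whose entries are positive integer multiples of $\omega/S$ with sum at most $2\omega$}{
    Set $\lambda_s\gets0$ for all $s$\;
    \For{$\nu=1,\dots,Q$}{
      Each worker $s$ sends $x_s^\nu\in\argmin\{\lambda_s^\top x\colon x\in\X_s(\tau)\}$\;
      \lIf{some $\X_s(\tau)$ is empty or $\sum_s\lambda_s^\top x_s^\nu>0$}{reject $\tau$ and go to the next $\tau$}
      Set $\lambda_s\gets\lambda_s+x_s^\nu-\frac1S\sum_{s'}x_{s'}^\nu$ for all $s$\;
    }
    Build a plan $x$ from the plans $x_s^\nu$ by the consensus rule of Lemma~\ref{lem:round}\;
    \Return $x$, with $LB=\omega/2$ and $UB=18R\Gamma\omega$\;
  }
  Set $\omega\gets2\omega$\;
}
\end{algorithm}

The consensus rule takes the union of several plans from each scenario and intersects these unions across scenarios. It then repairs the areas where a rarely used treatment is needed. The exponent $\beta$ balances the cost of the unions against the cost of the repair.

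\section{Proof of the Main Result}\label{sec:main}

We first analyze Algorithm~\ref{alg:cap} and its substitute for many scenarios. We then construct the hard instances and assemble the proof.

\subsection{Consensus}

The first lemma uses the norm estimate from the perceptron convergence proof \citep{Novikoff62}.

\begin{lemma}\label{lem:agree}
If Algorithm~\ref{alg:cap} rejects $\tau$, then no $x\in\X$ satisfies $h_s(x)\le\tau_s$ for all $s$. Otherwise, the averages $y^s=\frac1Q\sum_\nu x_s^\nu$ satisfy $\|y^s-y^1\|_\infty\le\theta/2$ for all $s$.
\end{lemma}

\begin{proof}
The updates preserve $\sum_s\lambda_s=0$. If $x\in\X$ respects all the caps, then it lies in every $\X_s(\tau)$, and $\sum_s\lambda_s^\top x_s^\nu\le\sum_s\lambda_s^\top x=0$. So $\tau$ is not rejected.

Now suppose that $\tau$ is not rejected, and let $\bar x^\nu=\frac1S\sum_sx_s^\nu$. An update changes $\sum_s\|\lambda_s\|_2^2$ by
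\[
2\sum_s\lambda_s^\top x_s^\nu+\sum_s\|x_s^\nu-\bar x^\nu\|_2^2\le\sum_s\|x_s^\nu\|_2^2=Sn .
\]
After $Q$ updates, $y^s-y^1=(\lambda_s-\lambda_1)/Q$ has norm at most $2\sqrt{Sn/Q}\le\theta/2$.
\end{proof}

The next lemma turns agreement on average into a single plan that meets the budget.

\begin{lemma}\label{lem:round}
Assume \eqref{eq:few}. If $\tau$ is not rejected, then the coordinator can construct, without further communication, a plan $x\in\X$ with $h_s(x)\le9R\Gamma\tau_s$ for all $s$.
\end{lemma}

\begin{proof}
Let $y=y^1$. Then $c^\top y\le E$, and the entries of $y$ sum to one in each area. Call $e\in U$ \emph{light} if $y_e<\theta$. By Lemma~\ref{lem:agree}, every other element satisfies $y_e^s\ge y_e/2$ for all $s$.

\smallskip\noindent\emph{Step 1: a default plan.}
Let $d_i$ be an element of area $i$ with the largest $y$-value, and let $D=\{d_i\colon i\in V\}$. This plan may exceed the budget. Since $y_{d_i}\ge1/R\ge\theta$, we have $D\le2Ry^s$ coordinatewise. Convexity gives
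\begin{equation}\label{eq:D}
h_s(D)\le2R\,h_s(y^s)\le2R\tau_s .
\end{equation}

\noindent\emph{Step 2: an intersection of unions.}
Let $\alpha=\lceil4R\Gamma\rceil$. For each $s$, draw $\alpha$ plans uniformly from $x_s^1,\dots,x_s^Q$, with all draws independent. Let $Z_s$ be their union, and let $Z=\bigcap_sZ_s$. For every outcome,
\begin{equation}\label{eq:Z}
h_s(Z)\le h_s(Z_s)\le\alpha\tau_s .
\end{equation}
Let $\pi_e=\Pr[e\in Z]$. We claim that
\begin{equation}\label{eq:pi}
y_e/\pi_e\le y_e+R^{-2}\qquad\text{for every $e$ that is not light.}
\end{equation}
Using $1-\eu^{-z}\ge z/(1+z)$ for $z\ge0$, we get
\[
\pi_e=\prod_s\big(1-(1-y_e^s)^\alpha\big)\ge\Big(1+\frac2{\alpha y_e}\Big)^{-S},
\qquad\text{so}\qquad
\frac{y_e}{\pi_e}-y_e\le\sum_{j=1}^S\binom Sj\Big(\frac2\alpha\Big)^jy_e^{1-j}.
\]
The last sum is nonincreasing in $y_e$ and in $\alpha$. We may therefore replace $y_e$ by $\theta$ and $\alpha$ by $\alpha_0=4R^{2/S}\Gamma\le\alpha$. By \eqref{eq:theta}, the number $\xi=2/(\alpha_0\theta)=\frac12(R^2\theta)^{-1/S}$ is at least one. Hence the sum is at most $\theta(1+\xi)^S\le\theta(2\xi)^S=R^{-2}$, which proves \eqref{eq:pi}.

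\smallskip\noindent\emph{Step 3: meeting the budget on average.}
Let $\ell_i<1$ be the total $y$-value of the light elements of area $i$. Let $U_i$ consist of the elements of area $i$ that are neither light nor equal to $d_i$. By \eqref{eq:pi},
\[
\sum_{e\in U_i}\frac{y_e}{\pi_e}\le\sum_{e\in U_i}y_e+\frac1R\le\sum_{e\in U_i}y_e+y_{d_i}=1-\ell_i .
\]
Let $z_i$ be a cheapest element of $Z\cup D$ in area $i$. A minimum is at most any convex combination, so
\[
(1-\ell_i)\,c_{z_i}\le(1-\ell_i)\,c_{d_i}+\sum_{e\in U_i\cap Z}\frac{y_e}{\pi_e}\,(c_e-c_{d_i}).
\]
The right side has expectation $c_{d_i}y_{d_i}+\sum_{e\in U_i}c_ey_e$. Summing over the areas, we can fix an outcome for which
\begin{equation}\label{eq:avg}
\sum_{e\text{ light}}c_ey_e+\sum_i(1-\ell_i)\,c_{z_i}\le c^\top y\le E .
\end{equation}
The bound that we averaged is affine in the indicators of the events $e\in Z$, so the method of conditional expectations finds such an outcome deterministically.

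For each $\nu$, obtain $\tilde x^\nu$ from $x_1^\nu$ by keeping its light elements and using $z_i$ in every other area $i$. The average cost of $\tilde x^1,\dots,\tilde x^Q$ is the left side of \eqref{eq:avg}. Call an element \emph{exceptional} if it lies outside $Z\cup D$. Every exceptional element of $\tilde x^\nu$ is a light element of $x_1^\nu$. The average number of exceptional elements is thus at most $\theta N=m\Gamma$.

\smallskip\noindent\emph{Step 4: meeting the budget with one plan.}
Among the convex combinations of the $\tilde x^\nu$ that cost at most $E$, minimize the average number of exceptional elements. Apart from nonnegativity, this linear program has two constraints. So some optimal solution uses at most two plans, $\tilde x^{\nu_1}$ and $\tilde x^{\nu_2}$.

Now let each area choose its own mixing weight between these two plans, and minimize again. This is a linear program over $[0,1]^V$ with one further constraint, and its value is at most $m\Gamma$. An optimal vertex has at most one fractional coordinate. Round that coordinate to the cheaper treatment. We obtain $x\in\X$ with at most $m\Gamma+1$ exceptional elements, each belonging to $x_1^{\nu_1}$ or to $x_1^{\nu_2}$.

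These elements can be split into at most $(m\Gamma+1)/m+2\le\Gamma+3$ sets $P$, each of size at most $m$ and contained in one of those two plans. By the definition of $\X_1(\tau)$, each such set has $h_s(P)\le\tau_s$ for every $s$. Together with \eqref{eq:D} and \eqref{eq:Z}, this gives
\[
h_s(x)\le(\alpha+2R+\Gamma+3)\,\tau_s\le(6R+5)\,\Gamma\tau_s\le9R\Gamma\tau_s .\qedhere
\]
\end{proof}

\subsection{Many Scenarios}

When \eqref{eq:few} fails, a guarantee of order $\sqrt{N/m}$ suffices. We obtain it from a pool of follower responses. For $m=1$ this is the ellipsoidal approximation of \citet{GHIM09} and \citet{BDF12}, computed by steps like those of \citet{Khachiyan96}. Truncating the damages yields the additional factor $\sqrt m$.

\begin{lemma}\label{lem:pool}
Worker $s$ can find a set $\widehat\W_s\subseteq\W_s$ of at most $(\eu N/m)^m+O(N^2\log^2N)$ vectors such that $\hat g_s(x)=\max_{w\in\widehat\W_s}w^\top x$ satisfies, for every plan $x$,
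\[
\hat g_s(x)\le g_s(x)\le\big(1+\sqrt{12N/m}\big)\,\hat g_s(x).
\]
\end{lemma}

\begin{proof}
We drop the index $s$. First put in the pool the zero vector and a maximizer for each nonempty $P\subseteq U$ with $|P|\le m$. This takes at most $(\eu N/m)^m$ vectors.

Next, consider each integer power of two $\kappa$ that satisfies $g(\{e\})<m\kappa\le2n\,g(\{e\})$ for some $e$. There are $O(N\log N)$ such values. For each of them, define
\[
\psi_e(w)=\kappa^2/N+\min\{w_e,\kappa\}^2,
\]
and start from $\bar\psi=\psi(0)$. While some $w\in\W$ has $\sum_e\psi_e(w)/\bar\psi_e>2N$, add it to the pool and replace $\bar\psi$ by $(1-\eta)\bar\psi+\eta\psi(w)$, where $\eta=1/(4N)$. Finding $w$ is nature's problem with modified damages, since each area is attacked at most once. Each step multiplies $\prod_e\bar\psi_e$ by at least
\[
(1-\eta)^N\prod_e\big(1+\eta\,\psi_e(w)/\bar\psi_e\big)\ge\tfrac34\cdot\tfrac32=\tfrac98 .
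\]
Every $\bar\psi_e$ stays in $[\kappa^2/N,(N+1)\kappa^2/N]$, so the process stops after $O(N\log N)$ steps.

At that point $\bar\psi$ is a convex combination of vectors $\psi(w')$ with $w'$ in the pool. Since $\min\{w_e',\kappa\}^2\le\kappa w_e'$, every plan $x$ satisfies $\sum_{e\in x}\bar\psi_e\le\kappa^2+\kappa\hat g(x)$. By the Cauchy--Schwarz inequality, every $w\in\W$ satisfies
\begin{equation}\label{eq:CS}
\sum_{e\in x}\min\{w_e,\kappa\}\le\Big(\sum_{e\in U}\frac{\psi_e(w)}{\bar\psi_e}\Big)^{1/2}\Big(\sum_{e\in x}\bar\psi_e\Big)^{1/2}\le\sqrt{2N\big(\kappa^2+\kappa\hat g(x)\big)} .
\end{equation}

Fix a plan $x$ and $w\in\W$. The value $\hat g(x)$ lies between $\max_{e\in x}g(\{e\})$ and $n$ times this maximum. If $\hat g(x)=0$, then $g(x)=0$. Otherwise, one of our values $\kappa$ satisfies $\hat g(x)<m\kappa\le2\hat g(x)$.

Every $P\subseteq x$ with $|P|\le m$ has $\sum_{e\in P}w_e\le g(P)=\hat g(P)\le\hat g(x)$. Hence fewer than $m$ elements of $x$ have $w_e>\kappa$, and together they contribute at most $\hat g(x)$ to $w^\top x$. By \eqref{eq:CS}, the other elements contribute at most
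\[
\sqrt{2N(4/m^2+2/m)}\;\hat g(x)\le\sqrt{12N/m}\;\hat g(x).\qedhere
\]
\end{proof}

\subsection{Hard Instances}

Let $b\ge1$ be an integer, let $K=2^b$, and consider clusters $V_1,\dots,V_K$. Each scenario will impose the bound $b$ on some of them. For $J\subseteq[K]$ and $Y\subseteq V$, let
\[
G(J,Y)=\max\big\{|I|\colon I\subseteq Y,\ |I\cap V_j|\le b\text{ for all }j\in J\big\}.
\]
This value can be small only if $Y$ is concentrated in the clusters indexed by $J$.

\begin{lemma}\label{lem:dense}
Let $M'>G(J,Y)$ be an integer. For every $Y'\subseteq Y$ with $|Y'|\ge M'$, some $j\in J$ satisfies $|V_j\cap Y'|>\frac{b}{2\eu M'}|Y'|$.
\end{lemma}

\begin{proof}
Suppose not, and choose an $M'$-subset $I$ of $Y'$ uniformly. For each $j\in J$,
\[
\Pr\big[|I\cap V_j|\ge b+1\big]\le\binom{M'}{b+1}\Big(\frac b{2\eu M'}\Big)^{b+1}\le2^{-(b+1)} .
\]
Since $|J|\le2^b$, some $I$ satisfies all the constraints. This contradicts $M'>G(J,Y)$.
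\end{proof}

We now choose the clusters so that scenarios with disjoint index sets cannot all be served by one plan.

\begin{lemma}\label{lem:clusters}
There is an absolute constant $C_0$ with the following property. Let $\sigma\ge2$, $b\ge\log\sigma$ and $L\ge1$ be integers with
\begin{equation}\label{eq:L}
L\le\frac{(n/b)^{\beta(\sigma)}}{C_0\sqrt{\sigma\ln\sigma}},
\end{equation}
and put $M=Lb$ and $k=4\sigma M$. Then there are clusters $V_1,\dots,V_K\subseteq V$, each of size $k$, such that:
\begin{enumerate}
\item[(i)] $\sum_{s=1}^\sigma G(J_s,Y)\ge\sigma M$ whenever $J_1,\dots,J_\sigma\subseteq[K]$ are pairwise disjoint and $|Y|\ge k$;
\item[(ii)] $G(J,V)\ge M$ for every $J\subseteq[K]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $H=12L\ln(4\sigma)$ and $q=2k/n=8\sigma Lb/n$. The inequality
\begin{equation}\label{eq:Hq}
H^\sigma q^{\sigma-1}\le(4\sigma)^{-15}
\end{equation}
is equivalent to
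\[
L\cdot\big(96\sigma\ln(4\sigma)\big)^{\beta(\sigma)}\cdot\big(12(4\sigma)^{15}\ln(4\sigma)\big)^{1/(2\sigma-1)}\le(n/b)^{\beta(\sigma)} .
\]
The second factor is $O(\sqrt{\sigma\ln\sigma})$, and the third is bounded over $\sigma\ge2$. So \eqref{eq:L} implies \eqref{eq:Hq} for a suitable $C_0$. In particular, $q\le1/H<1$.

\smallskip\noindent\emph{Construction.}
Put each area in each cluster independently with probability $q$. By the Chernoff bound, the probability that some cluster has fewer than $k$ areas is at most $2^b\eu^{-k/4}\le(2/\eu^2)^b<1/3$.

Call a tuple $(F_1,\dots,F_\sigma)$ of pairwise disjoint subsets of $[K]$ \emph{small} if $\sum_s|F_s|\le\sigma H$. Its \emph{core} is $\bigcap_s\bigcup_{j\in F_s}V_j$. Fix a small tuple. By disjointness and the inequality of arithmetic and geometric means, an area lies in the core with probability at most $\prod_s(q|F_s|)\le(qH)^\sigma$. Different areas are independent. By \eqref{eq:Hq}, the probability that the core has at least $k/2=2\sigma M$ areas is at most
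\[
\binom n{k/2}(qH)^{\sigma k/2}\le\big(4\eu H^\sigma q^{\sigma-1}\big)^{k/2}\le(4\sigma)^{-26\sigma M}.
\]
A small tuple is described by at most $\sigma H$ pairs from $[\sigma]\times[K]$. As $\sigma\le K$, the number of small tuples is at most
\[
(\sigma K+1)^{\sigma H}\le2^{3b\sigma H}=(4\sigma)^{(36\ln2)\sigma M}\le(4\sigma)^{25\sigma M}.
\]
The two failure probabilities sum to less than $1/3+1/64$. We can therefore fix clusters of size at least $k$ such that every small tuple has a core of fewer than $k/2$ areas. Shrinking each cluster to size exactly $k$ preserves this property.

\smallskip\noindent\emph{Property (i).}
By monotonicity, we may assume $|Y|=k$. Write $G_s=G(J_s,Y)$, and suppose that $\sum_sG_s<\sigma M$. For each $s$, cover $Y$ greedily by clusters indexed by $J_s$. While more than $G_s$ areas are uncovered, Lemma~\ref{lem:dense} provides a cluster that covers at least a fraction $b/(2\eu(G_s+1))$ of them. Hence there is $F_s\subseteq J_s$ with
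\[
|F_s|\le\Big\lceil\frac{2\eu(G_s+1)}b\ln(4\sigma)\Big\rceil
\]
that leaves at most $\max\{G_s,k/(4\sigma)\}$ areas of $Y$ uncovered. Since $\sum_s(G_s+1)\le2\sigma M$,
\[
\sum_s|F_s|\le\sigma+4\eu\sigma L\ln(4\sigma)\le\sigma H .
\]
So $(F_1,\dots,F_\sigma)$ is small. Its core misses at most $\sigma M+k/4=k/2$ areas of $Y$, and therefore has at least $k/2$ areas. This is a contradiction.

\smallskip\noindent\emph{Property (ii).}
If $G(J,V)<M$, then Lemma~\ref{lem:dense} with $M'=M$ and $Y'=V$ gives $k/n>1/(2\eu L)$. But $k/n=q/2\le1/(2H)\le1/(24L)$.
\end{proof}

The last ingredient is the standard counting argument for multiparty disjointness \citep{Nisan02,Rough16}, which we include for completeness.

\begin{lemma}\label{lem:count}
Consider instances indexed by tuples $(J_1,\dots,J_\sigma)$ of subsets of $[K]$, where $2\le\sigma\le S$. Suppose that the data of worker $s\le\sigma$ depend only on $J_s$ and that all other data are fixed. Let $z$ satisfy $f^\star\le z$ whenever $\bigcap_sJ_s\ne\emptyset$. If a method returns $LB>z$ whenever the sets $J_s$ partition $[K]$, then it uses more than $K/\sigma$ bits.
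\end{lemma}

\begin{proof}
There are $\sigma^K$ ordered partitions, with empty parts allowed. Consider those that produce one given transcript, and fix $j\in[K]$. Suppose that for each $s$, one of these partitions assigns $j$ to worker $s$. Give each worker $s$ its set from that partition. By induction over the rounds, this new instance produces the same transcript, and so the method returns $LB>z$. But all the sets contain $j$, so $f^\star\le z$, a contradiction.

Thus each $j$ has at most $\sigma-1$ possible owners, and each transcript comes from at most $(\sigma-1)^K$ partitions. The number of transcripts is at least $(\sigma/(\sigma-1))^K\ge\eu^{K/\sigma}>2^{K/\sigma}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{restated}[Restated in brief]
\emph{(a)} Ratio $36R(N/m)^\beta$ is attainable in $(\eu N/m)^m+O(N^4)$ rounds. \emph{(b)} With $B$ bits, the ratio is $\Omega(u^\beta/\sqrt{\sigma\ln\sigma})$, where $u=n/\log B$ and $\sigma=\min\{S,2+\lfloor\log u\rfloor\}$.
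\end{restated}

\begin{proof}
(a) Suppose first that \eqref{eq:few} holds, and run Algorithm~\ref{alg:cap}. By monotonicity and subadditivity, the initial value of $\omega$ satisfies $\omega\le f^\star\le Sn\omega$. If it is zero, the returned plan has zero damage. Assume that it is positive, and let $x^\star$ be optimal.

Whenever $\omega\ge f^\star$, the caps
\[
\tau_s=\big(\lfloor Sh_s(x^\star)/\omega\rfloor+1\big)\,\omega/S
\]
have sum at most $2\omega$ and are respected by $x^\star$. By Lemma~\ref{lem:agree}, they cannot be rejected. So $\omega$ is doubled only when $\omega<f^\star$. It follows that $LB=\omega/2$ is valid at termination and that at most $\log(Sn)+2$ values of $\omega$ are tried. Lemma~\ref{lem:round} gives
\[
f(x)\le9R\Gamma\sum_s\tau_s\le18R\Gamma\omega=UB=36R\Gamma\cdot LB .
\]
The first line of the algorithm takes at most $(\eu N/m)^m$ rounds. For each $\omega$ there are $\binom{2S}S\le4^S\le N$ cap vectors. Since $S\le\log N$ and $\theta\ge N^{-2/3}$, we have $Q=O(N^{7/3}\log N)$. The loop therefore takes $O(N^4)$ rounds.

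Suppose next that \eqref{eq:few} fails. Each worker sends the pool of Lemma~\ref{lem:pool}, one vector per round. The coordinator minimizes $\sum_sp_s\hat g_s$ over $\X$. It returns a minimizer, the minimum as $LB$, and $UB=(1+\sqrt{12N/m})\,LB$. Since $\frac12-\beta=\frac1{4S-2}$, the ratio is at most
\[
5\sqrt{N/m}\le5\Gamma\,(4^SR^4)^{1/(4S-2)}\le5\cdot4^{1/3}R^{2/3}\,\Gamma\le10R\Gamma .
\]

(b) Put $b=\lceil\log(\sigma B)\rceil$, so that $\sigma B\le K<2\sigma B$. As $\sigma\le2+\log n\le2B$, we have $b\le4\log B$, and hence $n/b\ge u/4$. If $\sigma<S$, then $\sigma\ge\log u$, and
\[
u^{\beta(\sigma)}=u^{1/2}\,u^{-1/(4\sigma-2)}\ge u^\beta/2 .
\]
Whether or not $\sigma=S$, it follows that $(n/b)^{\beta(\sigma)}\ge u^\beta/4$.

Let $L$ be the integer part of the right side of \eqref{eq:L}. We show that the ratio is at least $\max\{1,L\}$, which is at least $u^\beta/(8C_0\sqrt{\sigma\ln\sigma})$. Every ratio is at least one, so we may assume $L\ge1$.

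Take the clusters of Lemma~\ref{lem:clusters}, one period, and $p_s=1/S$. Leaving an area untreated costs nothing, treating it costs one, and $E=n-k$. The feasible plans are thus those whose untreated set $Y$ has at least $k$ areas. In each scenario $s\le\sigma$, untreated areas have damage one and treated areas have damage zero. Worker $s$ holds a set $J_s\subseteq[K]$. Its bound on cluster $j$ is $b$ if $j\in J_s$ and $n$ otherwise. Hence $g_s=G(J_s,Y)$. Any remaining scenarios have zero damage.

If all the sets $J_s$ contain $j$, then the choice $Y=V_j$ shows that $f^\star\le\sigma b/S$. If they partition $[K]$, then $f^\star\ge L\sigma b/S$ by property~(i). A method with ratio below $L$ must therefore return $LB>\sigma b/S$ on every partition. By Lemma~\ref{lem:count}, it uses more than $K/\sigma\ge B$ bits.
\end{proof}

\section{Treatments with Limited Effect}\label{sec:limited}

On $\rho$-limited instances, the lower bound that we use is the classical wait-and-see value \citep{Madansky60}. The clusters of Lemma~\ref{lem:clusters} show that its worst-case guarantee cannot be improved with subexponential communication.

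\begin{proof}[Proof of Theorem~\ref{thm:limited}]
Each worker sends a minimizer $x_s$ of $g_s$ over $\X$ and the value $z_s=h_s(x_s)$. Then $LB=\sum_sz_s$ is valid. Choose $s^\star$ with the largest $z_s$, so that $z_{s^\star}\ge LB/S$. Since the instance is $\rho$-limited, $h_s(x_{s^\star})\le z_s/\rho$ for every $s$. Hence
\[
f(x_{s^\star})\le z_{s^\star}+\frac{LB-z_{s^\star}}\rho\le\Big(\frac1S+\frac{S-1}{S\rho}\Big)LB=\gamma\,LB ,
\]
and the coordinator returns $x_{s^\star}$ with $UB=\gamma\,LB$.

For the converse, put $L=\lceil1/(\rho^2\epsilon)\rceil$, $\delta=\frac12(2C_0L)^{-3}$ and $b=\lfloor2\delta n\rfloor$. For $n\ge n_0=\lceil1/\delta\rceil$, we have $b\ge\delta n\ge1$, and \eqref{eq:L} holds with $\sigma=2$. Take the resulting clusters, with $M=Lb$ and $k=8M$.

Use the costs, budget and probabilities from the proof of Theorem~\ref{thm:main}(b), but now let all $S$ workers hold sets $J_s$, which determine their cluster bounds as before. Untreated areas have damage one, and treated areas have damage $\rho$. Add the cluster $V$, with bound $M$ in every scenario. These instances are $\rho$-limited.

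If all the sets $J_s$ contain $j$, leave exactly $V_j$ untreated. Every attack has at most $M$ areas, of which at most $b$ are untreated. Therefore
\[
f^\star\le z:=(\rho+1/L)\,M .
\]

Suppose instead that the sets partition $[K]$, and let $Y$ be the untreated set of a feasible plan. Property~(i), applied to each pair of scenarios, shows that at most one scenario has $G(J_s,Y)<M$. In every other scenario, nature can attack $M$ untreated areas. By property~(ii), nature can attack some $M$ areas in the remaining scenario. Thus $f^\star\ge(S-1+\rho)M/S=\gamma\rho M$. Since $\gamma\le1/\rho$,
\[
\frac{f^\star}z\ge\gamma-\frac\gamma{\rho L+1}>\gamma-\frac1{\rho^2L}\ge\gamma-\epsilon .
\]
A method with ratio at most $\gamma-\epsilon$ must return $LB>z$ on every partition. By Lemma~\ref{lem:count}, applied to all $S$ workers, it uses more than $2^b/S\ge2^{\delta n}/S$ bits.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

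We have determined what scenario decomposition can certify for BiFTP. In general, the optimal exponent is $(S-1)/(2S-1)$. The Lagrangian bound with polynomially many no-good cuts has exponent one, and damage caps with a different consensus rule close the difference. For treatments with limited effect, the subproblems with zero multipliers already give the best worst-case ratio available with subexponential communication.

These results concern information rather than running time. The workers in Algorithm~\ref{alg:cap} solve single-scenario bilevel problems exactly, and we have not tested the algorithm numerically. The hard instances have a number of clusters comparable to the communication bound when $S$ is fixed. Our lower bounds are therefore not superpolynomial in the input length. They say that a better guarantee requires sending, up to a factor depending on $S$, as many bits as there are clusters. They make no claim about randomly generated instances.

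Two questions remain. For fixed $S$ and polynomial communication, our bounds differ by a factor $(\log n)^\beta$, and we do not know which is closer to the truth. In addition, Step~4 of Lemma~\ref{lem:round} relies on there being a single budget. It would be useful to know which other leader constraints admit an exponent below $1/2$.

\end{document}
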